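# Baseline Guarantees with Instance-Optimal Performance Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from an inaccurate MDP model is *safe* if it does at least as well as a baseline in every model allowed by the error bounds. The known bound on the loss of safe policies is linear in the model error and is tight only in the worst case. We give a polynomial-time algorithm that keeps this bound and adds a guarantee for each instance. On every MDP and for every baseline, its policy is safe and loses no more than the minimax regret of *unconstrained* policies over a neighborhood of the true MDP. The neighborhood perturbs transitions and rewards by a constant multiple of the error, and only at actions of the optimal and baseline policies. When errors are small and expected next-state values stay $\sigma$ away from the extreme values, perturbing transitions alone suffices, and the required multiple is $\Theta(1/\sigma)$. In general, no stationary safe policy has the new guarantee.

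## 1 Introduction

An organization that already runs a reasonable policy will usually replace it only when assured that the new one is no worse. Such an assurance rules out some good policies, because they fall slightly behind the current one in some plausible model. We ask how much return this costs.

We work in the model-based setting of Chow, Petrik and Ghavamzadeh [1]. We are given 1) a simulator of a discounted MDP, 2) a bound on its transition error, and 3) a baseline policy, whose true return is unknown. The main theorem of [1, Section 3.4] concerns the policy that maximizes the worst-case improvement over the baseline. This policy is safe, and its loss is at most the error accumulated along the optimal and baseline policies.

The same authors later showed that this optimization is NP-hard, and that a robust MDP with an acceptance test attains the same bound [2]. Even comparing two given policies is coNP-hard [3]. Later work gives approximate safety [4, 5], general model classes [6], and width-based loss bounds for one-step problems [7]. Without safety, minimax regret [8, 9], instance-dependent bounds and their limits [10, 11], and fast rates under action gaps [12, 13] have all been studied. To our knowledge, no earlier result bounds the loss of an exactly safe policy by the unconstrained minimax regret of the same instance.

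Section 3 proves such a result. In the table, $\Phi$ is the loss, $\Psi$ is the bound of [1], and $R_\theta$ is the local minimax regret without a safety constraint.

| Safe method | Computation | Loss bound |
|---|---|---|
| Worst-case improvement [1, 2] | NP-hard | $\min\{\Psi,\Phi(\pi_B)\}$ |
| Robust MDP with a test [2] | polynomial | $\min\{\Psi,\Phi(\pi_B)\}$ |
| Algorithm 1 | polynomial | $\min\{\Psi,\Phi(\pi_B),R_\theta\}$ |

Section 4 shows that the new term can vanish or be quadratic in the error. It also shows that both earlier methods can exceed this term by a factor proportional to the horizon.

## 2 Preliminaries

Let $\mathcal M^\star=\langle\mathcal X,\mathcal A,r,P^\star,p_0,\gamma\rangle$ be a finite MDP with $\gamma\in(0,1)$. Action sets may depend on the state. We shift and rescale rewards from $[-R_{\max},R_{\max}]$ to $[0,1-\gamma]$. Returns $\rho(\pi,P)$ then lie in $[0,1]$, in units of $2R_{\max}/(1-\gamma)$. The class $\Pi_H$ contains all randomized policies that depend on past states and actions. The baseline $\pi_B$ is stationary and may be randomized. We know everything except $P^\star$, for which we have a simulator $\widehat P$.

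**Assumption 1.** $P^\star\in\mathcal U=\{P:\|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \text{for all }x,a\}$.

A policy $\pi$ is *safe* if $\rho(\pi,P)\ge\rho(\pi_B,P)$ for all $P\in\mathcal U$. Its *loss* $\Phi_{\mathcal M}(\pi)$ in an MDP $\mathcal M$ is the optimal return minus its own return. We write $\Phi=\Phi_{\mathcal M^\star}$.

A *kernel* $K(y|x,a)\ge0$ has row sums at most one, and missing mass ends the process. For an initial measure $\mu$, let
$$u_\pi^{K,\mu}(x,a)=\sum_{j\ge0}\gamma^j\Pr(X_j=x,A_j=a).$$
Write $\mu V=\sum_x\mu(x)V(x)$. For every $V:\mathcal X\to\mathbb R$, telescoping gives
$$\langle V-\gamma KV,\;u_\pi^{K,\mu}\rangle=\mu V. \tag{1}$$
If $V$ is the optimal value function for kernel $K$ and reward $r'$, the *gaps* are $\Delta=V-r'-\gamma KV\ge0$. By (1), the loss of any policy equals $\langle\Delta,u_\pi\rangle$.

Let $V^\star$ and $\Delta^\star$ be the optimal values and gaps of $\mathcal M^\star$. Fix a deterministic policy $\pi^\star$ that is optimal at every state. Subscripts $\star$, $B$ and $0$ on occupancies refer to $\pi^\star$, $\pi_B$ and the policy $\pi_0$ of Section 3.1. In our units, the bound of [1] is $\min\{\Psi,\Phi(\pi_B)\}$, where
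$$\Psi=\gamma\,\big\langle e,\;u_\star^{P^\star,p_0}+u_B^{P^\star,p_0}\big\rangle .$$

Like $\Psi$, our benchmark involves only errors at the actions of $\pi^\star$ and $\pi_B$. Let
$$D=\{(x,a):a=\pi^\star(x)\ \text{or}\ \pi_B(a|x)>0\}.$$
Let $\mathcal N_\theta$ contain the MDPs $(P,r')$ that agree with $\mathcal M^\star$ outside $D$ and satisfy, on $D$,
$$\|P(\cdot|x,a)-P^\star(\cdot|x,a)\|_1\le\theta e(x,a),\qquad |r'(x,a)-r(x,a)|\le\theta\gamma e(x,a).$$
The *local minimax regret* is
$$R_\theta=\inf_{\pi\in\Pi_H}\ \sup_{\mathcal M\in\mathcal N_\theta}\Phi_{\mathcal M}(\pi).$$
We define $R^{\rm tr}_\theta\le R_\theta$ in the same way with $r'=r$. The policy in the infimum need not be safe, and it may be chosen with full knowledge of $\mathcal M^\star$ and $D$.

## 3 Computing Safe Policies

We first compute a good candidate policy. We then derive a test that certifies a switch from the baseline to the candidate, and apply it repeatedly.

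### 3.1 Candidate based on a Penalized Robust MDP

Set $\beta=\min\{1,10e\}$ and $w=\gamma\beta$. The candidate $\pi_0$ is a deterministic greedy policy for the robust Bellman equation [14, 15]
$$W(x)=\max_a\Big\{r(x,a)-w(x,a)\mathbf 1[\pi_B(a|x)=0]+\gamma\min_{P\in\mathcal U}(PW)(x,a)\Big\}. \tag{2}$$
Let $\pi_R$ be the ordinary robust policy, obtained by omitting the penalty.

The following notions are used only in the analysis:
$$\|u\|_D=\sum_{(x,a)\in D}w\,|u|,\qquad E(u)=\sum_{(x,a)\notin D}w\,u .$$
A kernel $K$ is *local* if $K=P^\star$ outside $D$, and $|(K-P^\star)f|\le2\beta$ on $D$ for all $f:\mathcal X\to[0,1]$.

**Lemma 1.** *For every local kernel and every nonnegative initial measure,*
$$\langle\Delta^\star,u_0\rangle+E(u_0)\le4\|u_0-u_\star\|_D .$$
*The same holds for $\pi_R$ with the term $E$ omitted.* **(Appendix A.1)**

The penalty therefore lets us charge errors outside $D$ to errors inside $D$.

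### 3.2 Certificate based on a Terminating Simulator

Our policy sometimes falls back from $\pi_0$ to $\pi_B$. The fallback rule uses a weight $T:\mathcal X\to[1-\gamma,1]$. Put $T(x)=1-\gamma$ if $\beta(x,\pi_0(x))=1$. Otherwise put
$$T(x)=1-\gamma+\gamma\min\Big\{qT:\ 0\le q\le\widehat P(\cdot|x,\pi_0(x)),\ \textstyle\sum_yq(y)=1-\tfrac12\beta(x,\pi_0(x))\Big\}. \tag{3}$$
This system is a $\gamma$-contraction, so it has a unique solution. Roughly, $T(x)$ measures the discounted time until a model error can occur.

We fall back on the $\beta$-fraction of transitions with the largest $T$. If $\beta(x,a)=1$, put $k(x,a,\cdot)=1$ and $t(x,a)=0$. Otherwise, let $t=t(x,a)$ be the smallest value of $T$ with $\widehat P(T>t\,|\,x,a)\le\beta$. Let $k(x,a,y)$ be $1$ if $T(y)>t$ and $0$ if $T(y)<t$. On $\{T=t\}$, let it be the constant that makes $\sum_y\widehat P(y|x,a)k(x,a,y)=\beta$. The *terminating simulator* is
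$$Q(y|x,a)=\widehat P(y|x,a)\,\big(1-k(x,a,y)\big).$$

Each set $Z\subseteq\mathcal X$ defines a *switching policy* with two modes:

- In mode B it follows $\pi_B$. On reaching $Z$, it changes to mode 0 before acting.
- In mode 0 it follows $\pi_0$. After a transition $(x,a,y)$, it changes to mode B with probability $k(x,a,y)$.

For $P\in\mathcal U$, let $J^B$ and $J^0$ be its value functions in the two modes. The gain from switching is $A=J^0-J^B$.

For a distribution $\mu$, let $\widehat u_0=u_0^{Q,\mu}$. Let $\widehat u_Z$ be the occupancy, under $Q$ and from $\mu$, of following $\pi_B$ until $Z$ is reached and $\pi_0$ from then on. Identifying states with point masses, define
$$g(\mu)=\langle r,\widehat u_0-\widehat u_Z\rangle,\qquad d(\mu)=\langle w,|\widehat u_0-\widehat u_Z|\rangle,$$
$$m=\max_x\frac{|g(x)|+2d(x)}{T(x)},\qquad \bar m=\min\{m,1\}.$$

**Lemma 2.** *For every $Z$, every $P\in\mathcal U$ and every distribution $\mu$,*
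$$|\mu A-g(\mu)|\le2d(\mu)+\tfrac14\min\{m\,\mu T,\ \bar m(1-\mu T)\}.$$
**(Appendix A.2)**

Terminating at uncertain transitions is familiar from pessimistic planning [16]. Comparing policies through the difference of their occupancies appears in [17]. Our quantile rule is what keeps the second error term small when the time between model errors varies across states.

### 3.3 Combining the Candidate and Baseline Policies

> **Algorithm 1.** Input: the simulator, the error function $e$, and $\pi_B$. Output: a policy $\pi_S$.
>
> 1. If $\min_{P\in\mathcal U}\rho(\pi_R,P)>\max_{P\in\mathcal U}\rho(\pi_B,P)$, return $\pi_R$.
> 2. Compute $\pi_0$, $T$, $k$ and $Q$. Set $Z=\emptyset$.
> 3. While some $x\notin Z$ has $g(x)\ge2d(x)+\frac14mT(x)$, add one such $x$ to $Z$ and recompute $g$, $d$ and $m$.
> 4. Return the switching policy of $Z$. Start it in mode 0 if $g(p_0)\ge2d(p_0)+\frac14\bar m(1-p_0T)$, and in mode B otherwise.

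Line 1 is the test of [2]. Line 3 is policy improvement over switching decisions, in the spirit of option interruption [18].

When no further switch can be certified, the remaining loss is controlled by $H=9d-g$. This is the largest amount by which $\pi_0$ trails the current policy under $Q$ when rewards are perturbed by at most $9w$.

**Proposition 3.** *If Algorithm 1 reaches line 4, then $\pi_S$ is safe. For the final $Z$, some state $\bar x$ has $H(\bar x)\ge mT(\bar x)$, and every $P\in\mathcal U$ satisfies*
$$\rho(\pi_0,P)-\rho(\pi_S,P)\le\max\{H(p_0),0\}+\tfrac92\,\bar m\,(1-p_0T).$$
**(Appendix A.3)**

The main theorem turns both terms into losses that no policy can avoid.

**Theorem 4.** *There is an absolute constant $\theta$ such that, under Assumption 1, the output of Algorithm 1 is safe and*
$$\Phi(\pi_S)\le\min\{\Psi,\ \Phi(\pi_B),\ R_\theta\}.$$
*One may take $\theta=4\cdot10^5$.* **(Appendix A.4)**

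The first two terms are those of [1], with the same constant. The third says that any method, safe or not, has worst-case loss at least $\Phi(\pi_S)$ on $\mathcal N_\theta$. The constant $\theta$ does not depend on the size of the MDP, the discount factor, the errors or the baseline. We have not tried to optimize it.

The algorithm solves two robust MDPs, two robust evaluation problems and $O(|\mathcal X|^2)$ linear systems. For rational input, the robust values are rationals of polynomial length, so value iteration followed by rounding finds them exactly. The running time is polynomial in the input length and $1/(1-\gamma)$.

### 3.4 Guarantee with Known Rewards

The neighborhood $\mathcal N_\theta$ perturbs rewards, although Assumption 1 does not. Under two further conditions, the same algorithm competes with the smaller benchmark that perturbs transitions only.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ with the following property. Let Assumption 1 hold and let $\sigma\in(0,\frac12]$. Suppose that every $(x,a)\in D$ with $e(x,a)>0$ satisfies*
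$$\min V^\star+\sigma\le(P^\star V^\star)(x,a)\le\max V^\star-\sigma,\qquad e(x,a)\le c_1\sigma^2(1-\gamma).$$
*Then $\Phi(\pi_S)\le R^{\rm tr}_{c_2/\sigma}$.* **(Appendix A.5)**

## 4 Analytical Comparison

We first derive explicit rates from Theorem 4. Let
$$\varepsilon=\max_De,\qquad \delta=\frac{3\theta\gamma\varepsilon}{1-\gamma},\qquad \operatorname{gap}(x)=\min_{a\ne\pi^\star(x)}\Delta^\star(x,a),$$
where an empty minimum is $\infty$. Let $\bar u$ be the normalized state occupancy of $\pi^\star$ in $\mathcal M^\star$.

**Corollary 6.** *With $z=\max\{\delta-\operatorname{gap},0\}$,*
$$(1-\gamma)\,\Phi(\pi_S)\le\bar uz+\tfrac16\,\delta\,\|z\|_\infty .$$
**(Appendix A.6)**

The loss is therefore zero when all gaps are at least $\delta$. Suppose instead that the margin condition $\bar u(\operatorname{gap}\le s)=O(s^\alpha)$ holds for some $\alpha\in(0,1]$. Then, for fixed $\gamma$, the loss is $O(\varepsilon^{1+\alpha})$, whereas $\Psi$ is linear in the error. Rates of this kind are known without safety [12, 13]. Here they hold with exact safety and for every baseline.

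The next result shows that the earlier methods do not satisfy Theorem 4, and that the order $1/\sigma$ in Theorem 5 is optimal.

**Proposition 7.** *Let $\theta\ge1$ and $\gamma\in(0,1)$.*

*(a) There is an instance on which the only stationary safe policy is $\pi_B$, and*
$$\Phi(\pi_B)\ge\frac{\gamma^3}{12\,\theta^2(1-\gamma)}\,R_\theta,\qquad \Phi(\pi_B)>0 .$$

*(b) For every $\sigma\in(0,\frac14]$, there is an instance satisfying the hypotheses of Theorem 5 on which every safe $\pi\in\Pi_H$ has positive loss and*
$$\Phi(\pi)\ge\frac{1-\sigma}{\sigma\theta}\,R_\theta^{\rm tr}.$$
**(Appendix A.7)**

Both earlier methods in the table return stationary safe policies. On instance (a), both therefore return the baseline.

## 5 Conclusion

Exact safety costs no more than a constant enlargement of the uncertainty in transitions and rewards. This holds on every instance, and it is achieved in polynomial time without weakening the bound of [1].

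Three questions remain. Our constant is far too large for numerical use, and its best value is unknown. We do not know how far the smallness condition on $e$ in Theorem 5 can be relaxed. Finally, our benchmark concerns deterministic error bounds, as in [1], and we do not claim optimality among methods that see the raw samples.

## A Proofs

We use two elementary facts throughout. If $P,P'$ are distributions and $0\le f\le c$, then $|(P-P')f|\le\frac c2\|P-P'\|_1$. If $K\ge K'$ entrywise, then $u_\pi^{K,\mu}\ge u_\pi^{K',\mu}$ for every $\pi\in\Pi_H$.

### A.1 Proof of Lemma 1

Baseline actions are not penalized, so $W\ge0$. Since $P^\star\in\mathcal U$, we also have $W\le V^\star$. Hence $h=V^\star-W$ takes values in $[0,1]$.

Let $\Delta(x,a)\ge0$ be $W(x)$ minus the expression in braces in (2). It vanishes at the actions of $\pi_0$. We have $r+\gamma P^\star W-W=-\Delta+\xi$, where
$$\xi=w\mathbf 1[\pi_B(a|x)=0]+\gamma\Big(P^\star W-\min_{P\in\mathcal U}PW\Big).$$
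The second term lies between $0$ and $\gamma\min\{e,1\}\le w$. So $0\le\xi\le2w$ everywhere, and $\xi\ge w$ outside $D$. Adding $\Delta^\star=V^\star-r-\gamma P^\star V^\star$ gives
$$h-\gamma Kh=\Delta^\star-\Delta+\xi-\gamma(K-P^\star)h .$$
By (1), the left side has zero inner product with $u_0-u_\star$. Outside $D$ we have $u_\star=0$ and $K=P^\star$. Therefore
$$\langle\Delta^\star,u_0\rangle+\langle\Delta,u_\star\rangle+\langle\xi\mathbf 1_{D^c},u_0\rangle=\big\langle(\xi-\gamma(K-P^\star)h)\mathbf 1_D,\ u_\star-u_0\big\rangle\le4\|u_0-u_\star\|_D .$$
This proves the claim for $\pi_0$. The argument for $\pi_R$ is the same, except that we only have $\xi\ge0$ outside $D$. ∎

### A.2 Proof of Lemma 2

Write $P[kf](x,a)=\sum_yP(y|x,a)k(x,a,y)f(y)$. In equations between functions of the state, the action is $\pi_0(x)$ unless stated otherwise.

**Properties of $T$.** Where $\beta<1$, define $t^\dagger,k^\dagger,Q^\dagger$ like $t,k,Q$, with $\beta/2$ in place of $\beta$. Then $t^\dagger\ge t$ and $k^\dagger\le k$. Where $\beta=1$, put $Q^\dagger=0$. Thus $Q^\dagger\ge Q$, and (3) reads $T=1-\gamma+\gamma Q^\dagger T$.

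For $\beta<1$, the measure $Q^\dagger-Q$ has mass $\beta/2$ and is supported on $\{T\ge t\}$. Recall that $t=0$ when $\beta=1$. In both cases,
$$T\ge\gamma QT+\tfrac12wt,\qquad 1-T=\gamma(1-Q^\dagger\mathbf 1)+\gamma Q^\dagger(1-T)\ge\tfrac12w+\gamma Q(1-T).$$
By (1),
$$\langle wt,\widehat u_0\rangle\le2\mu T,\qquad\langle w,\widehat u_0\rangle\le2(1-\mu T). \tag{4}$$

We also claim that every $P\in\mathcal U$ satisfies
$$\gamma P[kT]\le3\gamma(PT-Q^\dagger T)=3(I-\gamma P)(1-T). \tag{5}$$
The equality follows from (3), and the inequality is immediate when $\beta=1$. For $\beta=10e<1$, use the quantile identity $Q^\dagger T=\widehat P\min\{T,t^\dagger\}-\frac\beta2t^\dagger$ (cf. [19]). It gives
$$PT-Q^\dagger T\ge\tfrac12(\beta-e)t^\dagger+P(T-t^\dagger)_+=4.5\,e\,t^\dagger+P(T-t^\dagger)_+ .$$
On the other hand, $kT\le kt^\dagger+(T-t^\dagger)_+$, so $P[kT]\le10.5\,e\,t^\dagger+P(T-t^\dagger)_+$. This proves (5).

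**The certificate.** Put
$$\zeta=\gamma(P-Q)J^B,\qquad \eta=\gamma(P-\widehat P)[(1-k)A],\qquad N=\max_x\frac{|A(x)|}{T(x)}.$$
We have $0\le J^B\le1$ and $|A|\le1$, and $1-k$ vanishes on $\{T>t\}$. Hence
$$|\zeta|\le1.05\,w,\qquad|\eta|\le\tfrac1{10}w\min\{Nt,1\}.$$

The equation $J^0=r+\gamma P[(1-k)J^0+kJ^B]$ can be rewritten as
$$J^0=r+\zeta+\eta+\gamma QJ^0.$$
Outside $Z$, $J^B$ is the $\pi_B$-average of $r+\zeta+\gamma QJ^B$. On $Z$, $J^B=J^0$. Unrolling these equations gives
$$\mu A-g(\mu)=\langle\zeta,\widehat u_0-\widehat u_Z\rangle+\langle\eta,\widehat u_0-u'\rangle,$$
where $u'\le\widehat u_Z$ is the occupancy accumulated from the first visit to $Z$ onward. Since $|\widehat u_0-u'|\le\widehat u_0+|\widehat u_0-\widehat u_Z|$, (4) yields
$$|\mu A-g(\mu)|\le2d(\mu)+\tfrac15\min\big\{N\mu T,\ \min\{N,1\}(1-\mu T)\big\}.$$
Taking point masses gives $N\le m+N/5$, so $N\le\frac54m$. Substituting this bound proves the lemma. ∎

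### A.3 Proof of Proposition 3

Fix $P\in\mathcal U$.

**Safety.** For $Z=\emptyset$, $J^B$ is the value function of $\pi_B$. When line 3 adds $x$, Lemma 2 gives $J^0(x)\ge J^B(x)$. The evaluation operator on (state, mode) pairs changes only at $(x,\mathrm B)$, where it now maps the old values to $J^0(x)$. By monotonicity, no value decreases. If line 4 starts in mode 0, Lemma 2 gives $p_0J^0\ge p_0J^B$. So $\pi_S$ is safe.

**The state $\bar x$.** Let $\bar x$ attain the maximum that defines $m$. If $m=0$, then $H(\bar x)=0$. Otherwise $\bar x\notin Z$, because $g=d=0$ on $Z$. Since the loop has stopped, $g<2d+\frac14(|g|+2d)$ at $\bar x$. Thus $g<0$ or $0\le g<\frac{10}3d$. In either case $9d-g\ge|g|+2d=mT(\bar x)$.

**Loss in mode 0.** Let $V_0$ be the value of $\pi_0$ under $P$, and put $F=V_0-J^0$. Then $F=\gamma P[kA]+\gamma PF$. Since $A\le\frac54mT$, inequality (5) gives $F\le\frac{15}4m(1-T)$.

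We can also write $F=\gamma P[(1-k)F+k(V_0-J^B)]$, where the integrand lies in $[-1,1]$. If $\beta<1$, replacing $P$ by $\widehat P$ gives $F\le\gamma QF+1.1w$. If $\beta=1$, the same inequality holds because $F\le\gamma$. By (1) and (4), $F\le2.2(1-T)$. The two bounds together give $F\le\frac{15}4\bar m(1-T)$.

**Starting in mode B.** This adds $p_0A$ to the loss. Put $s=\frac14\bar m(1-p_0T)$. The test in line 4 has failed, so $g<2d+s$ at $p_0$. By Lemma 2,
$$p_0A\le g+2d+s\le6d-g+3s\le H(p_0)+\tfrac34\bar m(1-p_0T).$$
Adding the two losses completes the proof. ∎

### A.4 Proof of Theorem 4

**Step 1: safety and the bound of [1].** This step follows [2]. Safety follows from line 1 or from Proposition 3, and it implies $\Phi(\pi_S)\le\Phi(\pi_B)$. For stationary $\pi$ and $P\in\mathcal U$, apply (1) to the value function of $\pi$ under $P$. This gives
$$|\rho(\pi,P)-\rho(\pi,P^\star)|\le\gamma\langle e,u_\pi^{P^\star,p_0}\rangle .$$
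Since $\pi_R$ is robustly optimal,
$$\min_P\rho(\pi_R,P)\ge p_0V^\star-\gamma\langle e,u_\star\rangle,\qquad\max_P\rho(\pi_B,P)\le\rho(\pi_B,P^\star)+\gamma\langle e,u_B\rangle .$$
If line 1 accepts, the first inequality gives $\Phi(\pi_R)\le\Psi$. If it rejects, the two together give $\Phi(\pi_B)\le\Psi$.

**Step 2: an intermediate quantity.** In the next two suprema, $K$ ranges over stochastic local kernels and $\pi$ over $\Pi_H$. Occupancies are taken under $K$ from $p_0$. Define
$$\omega_\lambda=\sup_{K,\pi}\big\{\lambda\|u_\pi-u_\star\|_D-\langle\Delta^\star,u_\pi\rangle\big\},$$
$$\Omega=\sup_{K,\pi}\big\{400\|u_\pi-u_0\|_D+400E(u_0)+\langle\Delta^\star,u_0-u_\pi\rangle\big\}.$$
Both are nonnegative. Since $\Delta^\star\ge0$, we have $\omega_{n\lambda}\ge n\omega_\lambda$ for $n\ge1$. We will prove
$$\Phi(\pi_S)\le\omega_{\lambda_0},\qquad\lambda_0=17000. \tag{6}$$

Taking $\pi=\pi_0$ in the definition of $\omega_{\lambda_0}$ and using Lemma 1 gives $\|u_0-u_\star\|_D\le\omega_{\lambda_0}/(\lambda_0-4)$ for every $K$. The same argument for $\pi_R$, with $K=P^\star$, gives $\Phi(\pi_R)\le4\omega_{\lambda_0}/(\lambda_0-4)$. This proves (6) if line 1 accepts.

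Now suppose that line 1 rejects. By the triangle inequality and Lemma 1,
$$\Omega\le\omega_{400}+2000\sup_K\|u_0-u_\star\|_D\le\frac{2400\,\omega_{\lambda_0}}{\lambda_0-4}\le\frac{\omega_{\lambda_0}}7 .$$
Taking $K=P^\star$ and $\pi=\pi^\star$ shows that $\Phi(\pi_0)\le\Omega$. By Proposition 3, it therefore suffices to prove
$$H(p_0)\le\Omega,\qquad 0.9\,\bar m(1-p_0T)\le\Omega, \tag{7}$$
because then $\Phi(\pi_S)\le\Omega+\Omega+5\Omega$.

**Step 3: removing the errors outside $D$.** Let $Q^D$ equal $Q$ on $D$ and $P^\star$ elsewhere. This kernel is local. Fix a distribution $\mu$, and write $v$ for occupancies under $Q^D$ from $\mu$. We claim that some policy has an occupancy $v$ with
$$H(\mu)\le200\|v-v_0\|_D+200E(v_0)+\langle\Delta^\star,v_0-v\rangle. \tag{8}$$

With $\xi=9w\operatorname{sign}(\widehat u_Z-\widehat u_0)$, we have $H(\mu)=\langle r+\xi,\widehat u_Z-\widehat u_0\rangle$. Applying (1) with $V=\mathbf 1$ shows that $\langle w,u\rangle\le1$ for every occupancy $u$ under $Q$ from a distribution. So all values for the reward $r+\xi$ under $Q$ lie in $[-10,10]$. Also, $\|Q-P^\star\|_1\le1.1\beta$ in every row.

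Both policies are stationary once the state records whether $Z$ has been visited. Apply (1), with kernel $Q^D$, to their value functions under $Q$. This shows that replacing $Q$ by $Q^D$ changes their returns by at most $11E(v_Z)$ and $11E(v_0)$, respectively. Next,
$$r=-\Delta^\star+(V^\star-\gamma Q^DV^\star)+\gamma(Q^D-P^\star)V^\star,$$
and the last term is at most $2w\mathbf 1_D$ in absolute value. It follows that
$$H(\mu)\le\langle\Delta^\star,v_0-v_Z\rangle+11\|v_Z-v_0\|_D+20E(v_Z)+20E(v_0).$$

Let $v_Z^\star$ be the occupancy of following $\pi_B$ until $Z$ and $\pi^\star$ afterwards. Then $\langle\Delta^\star,v_Z^\star\rangle\le\langle\Delta^\star,v_Z\rangle$. Only pairs in $D$ are used before $Z$ is reached. So Lemma 1, applied to the discounted entrance measure of $Z$, gives
$$E(v_Z)\le4\|v_Z-v_Z^\star\|_D\le4\|v_Z-v_0\|_D+4\|v_Z^\star-v_0\|_D .$$
Let $v$ be whichever of $v_Z$ and $v_Z^\star$ is farther from $v_0$. Since $11+160\le200$, (8) follows.

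**Step 4: a nonnegative cost.** Put $\xi'=200\,w\mathbf 1_D\operatorname{sign}(v-v_0)$. Let $V'$ and $\Delta'$ be the optimal values and gaps for kernel $Q^D$ and reward $-\Delta^\star+\xi'$. Under $Q^D$, every occupancy from a state has $\|u\|_D\le1$. This gives $V'\le200$, and evaluating $\pi^\star$ gives $V'\ge-200$. Define
$$c_\mu=\Delta'+200\,w\mathbf 1_{D^c}\ge0.$$
Since $\langle\Delta',v_0\rangle\ge\langle-\Delta^\star+\xi',v-v_0\rangle$, inequality (8) gives
$$\langle c_\mu,u_0^{Q^D,\mu}\rangle\ge H(\mu). \tag{9}$$

Let $Q^\ddagger$ equal $Q^\dagger$ on $D$ and $P^\star$ elsewhere. Let $K$ be obtained from $Q^\ddagger$ by sending all missing mass to $\bar x$, as in the restart construction of [20]. Then $K$ is stochastic and local, and $K\ge Q^\ddagger\ge Q^D$.

Put $\xi''=\xi'-\gamma(K-Q^D)V'$, so that $|\xi''|\le400\,w\mathbf 1_D$. The model with kernel $K$ and reward $-\Delta^\star+\xi''$ has the same optimal values $V'$ and gaps $\Delta'$. Let $\pi$ be optimal in it. Under $K$ from $p_0$, we have $\langle\Delta',u_0\rangle=\langle-\Delta^\star+\xi'',u_\pi-u_0\rangle$. Hence
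$$\langle c_\mu,u_0^{K,p_0}\rangle\le\Omega. \tag{10}$$
For $\mu=p_0$, inequalities (9) and (10), together with $K\ge Q^D$, prove the first part of (7).

**Step 5: counting restarts.** Take $\mu=\bar x$. Let $f(x)$ and $C(x)$ be the total discounted cost $c_{\bar x}$ of $\pi_0$ from $x$, under $K$ and $Q^\ddagger$ respectively. Let
$$b(x)=\langle\gamma(1-Q^\ddagger\mathbf 1),\,u_0^{Q^\ddagger,x}\rangle$$
be the discounted probability of a first restart. Then $f=C+b\,f(\bar x)$. By (9) and Proposition 3, $C(\bar x)\ge mT(\bar x)$.

We next check that
$$1-T\le\gamma(1-Q^\ddagger\mathbf 1)+w\mathbf 1_{D^c}+\gamma Q^\ddagger(1-T).$$
On $D$ this is an equality. Outside $D$, if $\beta<1$, it follows from $Q^\dagger\le\widehat P$ and $\beta/2+e/2\le\beta$. If $\beta=1$, it follows from $1-T=w$. By (1), we obtain $1-T\le b+C/200$.

Put $\varphi=\min\{f(\bar x),1\}$. If $\varphi<1$, then
$$\varphi=C(\bar x)+b(\bar x)\varphi\ge0.995\,C(\bar x)+\varphi\,(1-T(\bar x)),$$
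so $\varphi\ge0.9m$. In all cases $\varphi\ge0.9\bar m$. Finally, $f\ge C+b\varphi\ge\varphi(1-T)$, and $p_0f\le\Omega$ by (10). This proves the second part of (7), and hence (6).

**Step 6: a lower bound for all policies.** We use a two-point argument like the one behind midpoint approximations of minimax regret [21]. Let $\lambda=2\lambda_0$. Fix a stochastic local kernel $K$ and a policy $\pi$. Put
$$\xi=\lambda w\mathbf 1_D\operatorname{sign}(u_\pi-u_\star),\qquad r^\pm=r+\gamma(P^\star-K)V^\star\pm\xi .$$
On $D$ we have $\|K-P^\star\|_1\le40e$ and $|r^\pm-r|\le10(\lambda+2)\gamma e$. So both models $(K,r^\pm)$ lie in $\mathcal N_\theta$ for $\theta=4\cdot10^5$.

By (1), a policy with occupancy $u'$ has returns $p_0V^\star+\langle-\Delta^\star\pm\xi,u'\rangle$ in these models. Compare it with $\pi$ in the first model and with $\pi^\star$ in the second. Its two losses sum to at least
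$$\langle-\Delta^\star+\xi,u_\pi-u'\rangle+\langle-\Delta^\star-\xi,u_\star-u'\rangle\ge\lambda\|u_\pi-u_\star\|_D-\langle\Delta^\star,u_\pi\rangle .$$
Thus $2R_\theta\ge\omega_{2\lambda_0}\ge2\omega_{\lambda_0}$, and (6) completes the proof. ∎

### A.5 Proof of Theorem 5

Put
$$\lambda=4\lambda_0,\qquad \kappa=6/\sigma,\qquad q'=\lambda\beta\mathbf 1_D,\qquad q=\kappa q',\qquad \bar q=q+q'.$$
For a small enough absolute constant $c_1$, the hypothesis on $e$ gives
$$(\kappa+1)\max\bar q\le(1-\gamma)/4. \tag{11}$$
By (6), it suffices to show that $\omega_\lambda\le4R^{\rm tr}_{c_2/\sigma}$.

Fix a stochastic local kernel $K$ and a policy $\pi$. Put $\xi=\lambda w\mathbf 1_D\operatorname{sign}(u_\pi-u_\star)$. Let $V'$ and $\Delta'$ be the optimal values and gaps of $(K,-\Delta^\star+\xi)$. By (11), $|V'|\le1/(4\kappa)$. Put $f(x)=\langle\Delta',u_\star^{K,x}\rangle$, so that
$$p_0f\ge\lambda\|u_\pi-u_\star\|_D-\langle\Delta^\star,u_\pi\rangle. \tag{12}$$
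Let $\tilde x$ maximize $f$. Define
$$K^\circ=(1-\bar q)K+q'\delta_{\tilde x},\qquad f^\circ(x)=\langle\Delta',u_\star^{K^\circ,x}\rangle .$$
The rows of $K^\circ$ have mass $1-q$.

**Step 1: $f\le2f^\circ$.** Run $\pi^\star$ under $K$ from $x$. At each step $j$, toss two independent coins with heads probability $\bar q(X_j,A_j)$. Let $\tau_i$ be one plus the first step at which coin $i$ shows heads. Put
$$C(x)=\mathbb E\sum_{j<\tau_1}\gamma^j\Delta'(X_j,A_j),\qquad b(x)=\frac{\mathbb E\gamma^{\tau_1}}{\kappa+1}.$$
Then $f^\circ=C+bf^\circ(\tilde x)\ge C+bC(\tilde x)$.

Given the trajectory and $\tau_1$, each finite value of $\tau_2$ has probability at most $\max\bar q$. By symmetry and (11),
$$\mathbb E\gamma^{\max(\tau_1,\tau_2)}\le2\,\mathbb E\gamma^{\tau_1}\,\frac{\max\bar q}{1-\gamma}\le\frac b2 .$$
Every step $j$ satisfies $j<\tau_1$, $j<\tau_2$ or $j\ge\max(\tau_1,\tau_2)$. The strong Markov property therefore gives $f\le2C+\frac12bf(\tilde x)$. At $\tilde x$, this yields $f(\tilde x)\le4C(\tilde x)$. Hence $f\le2C+2bC(\tilde x)\le2f^\circ$.

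**Step 2: two models with the true rewards.** Put $\xi^\circ=\xi+\gamma(K-K^\circ)V'$. Since $\|K-K^\circ\|_1\le3q$, we have $|\xi^\circ|\le2\gamma q/\kappa$. Let $V^\pm$ and $\Delta^\pm$ be the optimal values and gaps of $(K^\circ,-\Delta^\star\pm\xi^\circ)$. Then $V^+=V'$ and $\Delta^+=\Delta'$. Since $\langle\gamma q,u\rangle\le1$ under $K^\circ$, we also have $|V^\pm|\le2/\kappa$.

Put $U^\pm=V^\star+V^\pm$. At each pair with $q>0$, we seek distributions $\nu^\pm$ with
$$q\,\nu^\pm U^\pm=\pm\xi^\circ/\gamma+(P^\star-K^\circ)V^\star. \tag{13}$$
We have
$$(P^\star-K^\circ)V^\star=qP^\star V^\star+(1-q)(P^\star-K)V^\star+q'\big(KV^\star-V^\star(\tilde x)\big).$$
Each of the last two terms is at most $q/\kappa$ in absolute value. So the required value of $\nu^\pm U^\pm$ is within $4/\kappa$ of $P^\star V^\star$. Since $\sigma=6/\kappa$, it lies between $\min U^\pm$ and $\max U^\pm$. Hence $\nu^\pm$ exist.

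Let $P^\pm=K^\circ+q\nu^\pm$. These kernels are stochastic and equal $P^\star$ where $q=0$. Elsewhere,
$$\|P^\pm-P^\star\|_1\le4\beta+2\bar q\le3q\le180\lambda e/\sigma.$$
So we may take $c_2=180\lambda$. By (13),
$$U^\pm-r-\gamma P^\pm U^\pm=\Delta^\pm .$$
Thus $(P^\pm,r)$ has optimal values $U^\pm$ and gaps $\Delta^\pm$.

**Step 3: the losses.** Take any policy, and let $u'$ be its occupancy under $K^\circ$ from $p_0$. Since $P^\pm\ge K^\circ$, its losses in the two models sum to at least
$$\langle\Delta^++\Delta^-,u'\rangle=p_0V^++p_0V^-+2\langle\Delta^\star,u'\rangle\ge p_0V'-\langle\xi^\circ,u_\star^{K^\circ,p_0}\rangle=p_0f^\circ .$$
By Step 1 and (12), $2R^{\rm tr}_{c_2/\sigma}\ge\omega_\lambda/2$. ∎

### A.6 Proof of Corollary 6

Let $\mathcal M=(P,r')\in\mathcal N_\theta$. Then $r'+\gamma PV^\star$ is within $\frac32\theta\gamma\varepsilon$ of $r+\gamma P^\star V^\star$. By contraction, the optimal action values of $\mathcal M$ and $\mathcal M^\star$ differ by at most $\delta/2$. So the gap of $\pi^\star(x)$ in $\mathcal M$ is at most $z(x)$. By (1),
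$$\Phi_{\mathcal M}(\pi^\star)\le\langle z,u_\star^{P,p_0}\rangle\le\langle z,u_\star^{P^\star,p_0}\rangle+\frac{\gamma\theta\varepsilon\|z\|_\infty}{2(1-\gamma)^2}=\frac{\bar uz+\delta\|z\|_\infty/6}{1-\gamma}.$$
This bounds $R_\theta$, and Theorem 4 applies. ∎

### A.7 Proof of Proposition 7

Both instances start in a state $s$. Both have absorbing states $x_+$, $x_-$ and $y$ with zero error. The values of $x_+$ and $x_-$ are $1$ and $0$.

**(a)** The construction unravels backward, like a centipede game. Let $0<\varepsilon\le(1-\gamma)/(2\theta)$, choose $n$ with $\gamma^{n-1}\le\frac12$, and let $\widehat P=P^\star$. All rewards outside $x_\pm$ equal $(1-\gamma)/2$, so $y$ has value $\frac12$. Put $b_n=0$ and $b_i=\gamma(b_{i+1}+\gamma\varepsilon/2)$ for $i<n$.

The single action at $s$ has error $\varepsilon$. It leads to state $1$ with probability $\varepsilon/2$, and to $y$ otherwise. Each state $i\in\{1,\dots,n\}$ has two actions:

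- *Continue* has zero error and leads to $i+1$, where $n+1$ denotes $y$.
- *Exit* has error $\varepsilon$. It leads to $x_+$ with probability $\frac12-b_i/\gamma$, and to $x_-$ otherwise. Its value is $\frac12-b_i$.

The baseline always exits. Always continuing is optimal, and
$$\Phi(\pi_B)=\tfrac12\gamma\varepsilon b_1\ge\frac{\gamma^3\varepsilon^2}{8(1-\gamma)} .$$

We show by backward induction that a stationary safe policy exits surely at every $i$. Consider the kernel in $\mathcal U$ that redirects the mass $\varepsilon/2$ at $s$ to $i$ and raises the exit value at $i$ by $\gamma\varepsilon/2$. If $i<n$, let it also lower the exit value at $i+1$ by $\gamma\varepsilon/2$. By the induction hypothesis, continuing at $i$ is then worth $\frac12-b_i$, which is strictly less than exiting. So any positive probability of continuing at $i$ is unsafe.

In every model of $\mathcal N_\theta$, rewards stay in $[0,1-\gamma]$, and each exit is worth at most $\frac12+\frac32\theta\varepsilon$. So always continuing loses at most $\frac32\theta\varepsilon$ from each state $i$. From $s$, the next state lies in $\{s,1,\dots,n\}$ with probability at most $\theta\varepsilon<1$. The loss $\ell$ from $s$ therefore satisfies $\ell\le\theta\varepsilon\max\{\ell,\frac32\theta\varepsilon\}$. Hence $R_\theta\le\frac32\theta^2\varepsilon^2$, which proves (a).

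**(b)** Give $y$ the value $1-\sigma$. State $s$ has two actions with zero reward, and both lead to $y$ under $\widehat P$. The baseline action has error $\varepsilon=\min\{1,c_1\sigma^2(1-\gamma)\}$, and the other action has zero error. Under $P^\star$, the baseline action leads to $x_-$ with probability $\varepsilon/2$, and to $y$ otherwise. The hypotheses of Theorem 5 hold.

The set $\mathcal U$ also contains the kernel that sends this mass to $x_+$ instead. There the baseline action is strictly better. So every safe policy takes it and loses $\gamma(1-\sigma)\varepsilon/2$ in $\mathcal M^\star$.

In each model defining $R^{\rm tr}_\theta$, the baseline action reaches $\{s,x_+\}$ with probability at most $\theta\varepsilon/2$. So the other action loses at most $\gamma\sigma\theta\varepsilon/2$. This bounds $R^{\rm tr}_\theta$ and proves (b). ∎
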